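# Convergence and Selection of Lagrange Multipliers in the Infeasible Interior Proximal Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each step of the infeasible interior proximal method of Yamashita, Kanzow, Morimoto and Fukushima relaxes the constraints $A^Tx\le b$ by a vector $t_kd$ and produces a Lagrange multiplier $u^k$. We ask whether $\{u^k\}$ converges, and to which point. We treat solvable problems in which $A$ has full row rank and the objective is a differentiable convex function plus a convex piecewise linear-quadratic function; the steps are exact if the second term is present. We show that $u^k$ approaches the set of multipliers minimizing $\langle d,u\rangle$, for all such problems, kernels and initial points, if and only if $t_{k-1}^2/t_k\to0$ and $2^{-k}\log t_k\to0$. For almost every $d$, the sequence then converges to a vertex of the multiplier set. For a class of kernels containing the standard ones, the whole sequence converges whenever $t_{k-1}^2/t_k\to0$, and also in the feasible method of Auslender, Teboulle and Ben-Tiba. Neither nondegeneracy nor strict complementarity is assumed. For general Lipschitzian convex objectives, the multipliers can oscillate.

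## 1 Introduction

Given a closed proper convex function $f:\Re^p\to(-\infty,+\infty]$, a $p\times m$ matrix $A$ and a vector $b\in\Re^m$, consider the problem

$$(P)\qquad \min\{f(x)\mid x\in C\},\qquad C:=\{x\in\Re^p\mid A^Tx\le b\}.$$

The interior proximal method of Auslender, Teboulle and Ben-Tiba [1] solves (P) when $\operatorname{dom}f$ meets the interior of $C$. Yamashita, Kanzow, Morimoto and Fukushima [15] removed this requirement by means of the scheme

$$(x^k,y^k):=\operatorname{argmin}\Big\{f(x)+\lambda_k^{-1}\sum_{i=1}^m(y_i^{k-1})^2\varphi(y_i/y_i^{k-1})\ \Big|\ y=b-A^Tx+t_kd\Big\}.\tag{1}$$

Here $\varphi$ is a barrier kernel, $d\in\Re^m_{++}$ is the initial infeasibility, and $t_k\downarrow0$. The choice $d=0$ gives the method of [1]. An extension to variational inequalities appears in [2].

The constraint in (1) has a Lagrange multiplier $u^k$, which is eliminated in [15] and not studied further. On the problems for which the method was designed, however, the multiplier set $U$ of (P) is unbounded whenever it is nonempty. It is thus natural to ask whether $\{u^k\}$ stays bounded, whether it converges, and which multiplier it selects.

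Such questions have been studied for proximal methods with Bregman distances. Powell [10] and Cruz Neto, Ferreira, Iusem and Monteiro [5] proved convergence of the corresponding sequence for linear programs. Iusem and Monteiro [7] treated nonlinear problems and showed, under suitable assumptions, that averages of the multipliers converge to a centroid of $U$. For the second order homogeneous distance in (1) and nonunique multipliers, the results known to us concern averages or accumulation points [1, 13], even when $d=0$.

For infeasible interior point methods, Mizuno, Todd and Ye [8] and Haeser, Hinder and Ye [6] showed that boundedness of the multipliers depends on the relative speed at which infeasibility and complementarity are reduced. It is also shown in [6] that, if infeasibility is reduced more slowly and the multipliers converge, then their limit is minimally complementary. Our Theorems 3.1 and 4.1 are in this spirit. In those methods all products $u_i^ky_i^k$ are kept comparable to one barrier parameter. In (1) they are dictated by the previous iterate and may have very different orders of magnitude.

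In this paper, we answer the three questions under assumptions (A1) and (A2) of Section 3. These require that (P) be solvable, that $\operatorname{rank}A=p$, and that $f$ be a differentiable convex function plus a convex piecewise linear-quadratic function, with exact steps if the latter is present. Our results are as follows.

1. The multipliers approach $\operatorname{argmin}\{\langle d,u\rangle\mid u\in U\}$ for all problems, kernels and initial points if and only if
$$t_{k-1}^2/t_k\to0\quad\text{and}\quad 2^{-k}\log t_k\to0.\tag{2}$$
Every geometric sequence satisfies (2). Under (2), on a linear program and for almost every $d$, the method identifies an optimal basic solution of the dual in finitely many steps.

2. For regular kernels (Definition 2.2), the whole sequence $\{u^k\}$ converges if $t_{k-1}^2/t_k\to0$ or if $d=0$. Consequently, the unaveraged primal iterates of the exact multiplier method of [1] converge on convex quadratic programs with a nonempty bounded solution set.

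3. For the logarithmic-quadratic kernel, $\{u^k\}$ converges for all problems and initial points if and only if $t_{k-1}^2/(\lambda_kt_k)$ has a finite limit.

Perturbing the right-hand side to resolve degeneracy goes back to Charnes [4]; see Cartis and Yan [3] for its use in interior point methods. Our proof of the second result normalizes a group of vanishing slacks, a device familiar from the analysis of affine scaling [14]. The new observation is that the Euclidean norm is an asymptotic Lyapunov function for the normalized slacks of those constraints whose multipliers fail to converge.

Section 2 collects preliminary facts. Section 3 states the algorithm and deals with boundedness of the multipliers. Section 4 contains the main theorems and a counterexample for general convex $f$. Section 5 gives some final remarks.

Norms are Euclidean unless indicated otherwise. We write $u_J$ for the subvector of $u$ indexed by $J$, and $\operatorname{supp}u:=\{i\mid u_i\ne0\}$.

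## 2 Preliminaries

We first recall the class of kernels of [15], in an equivalent form.

**Definition 2.1** *A closed proper convex function $\varphi$ with $\operatorname{int}(\operatorname{dom}\varphi)=(0,\infty)$ belongs to $\Phi$ if it is strictly convex, twice continuously differentiable on $(0,\infty)$, satisfies $\varphi(1)=\varphi'(1)=0$ and $\varphi'(0^+)=-\infty$, and there are $\nu>\mu>0$ such that $\theta:=\varphi''(1)=\mu+\nu$ and*

$$\mu(1-1/t)+\nu(t-1)\le\varphi'(t)\le\theta(t-1)\qquad\forall t>0.\tag{3}$$

In particular, $\varphi'$ is an increasing bijection from $(0,\infty)$ onto $\Re$.

**Definition 2.2** *A kernel $\varphi\in\Phi$ is regular if $N:=\sup_{0<t\le1/2}t\varphi''(t)/|\varphi'(t)|<\infty$.*

**Example 2.1** The logarithmic-quadratic kernel

$$\varphi(t)=\mu(t-\log t-1)+\tfrac\nu2(t-1)^2,\qquad\nu>\mu>0,\tag{4}$$

is regular. So are the other two kernels listed in [15], namely $t\log t-t+1+\frac\nu2(t-1)^2$ and $2(\sqrt t-1)^2+\frac\nu2(t-1)^2$ with $\nu>1$.

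**Lemma 2.1** *Let $\varphi\in\Phi$, $a,c>0$ and $w:=-a\varphi'(c/a)$.*

(i) *$w\ge\theta(a-c)$ and $wc\le\theta a^2$.*

(ii) *$w(c-e)\le\frac\theta2\big((e-a)^2-(e-c)^2\big)$ for all $e\ge0$.*

(iii) *If $\varphi$ is regular, then $1\le\varphi'(s)/\varphi'(t)\le(t/s)^N$ for $0<s\le t\le1/2$.*

**Proof.** (i) The first inequality follows from the upper bound in (3). If $c\ge a$, then $w\le0$. If $c<a$, the lower bound in (3) gives $wc\le\mu a^2+\nu ac\le\theta a^2$.

(ii) This is [15, Lemma 4.1] in dimension one.

(iii) Integrate $-N/t\le(\log|\varphi'|)'(t)\le0$. □

A proper convex function $q$ is piecewise linear-quadratic (PLQ) if its domain is a finite union of polyhedra, on each of which $q$ is a polynomial of degree at most two. We use the following facts from [12, 10.21, 10.22, 11.14, 12.30]. The graph of $\partial q$ is a finite union of polyhedra, and each set $\partial q(x)$ is polyhedral. Conjugates, proper sums and proper compositions with linear maps of convex PLQ functions are PLQ. The sum rule for their subdifferentials holds without a constraint qualification.

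The next lemma is a standard Lyapunov argument.

**Lemma 2.2** *Let $\{z^k\}\subset\Re^n$ be bounded, $L:\Re^n\to\Re$ continuous and $Z\subset\Re^n$ finite. Suppose that every accumulation point $(z,z')$ of $\{(z^{k-1},z^k)\}$ satisfies either $L(z')>L(z)$ or $z'=z\in Z$. Then $\{z^k\}$ converges.*

**Proof.** If $\{L(z^k)\}$ does not converge, choose $\gamma\notin L(Z)$ strictly between its lower and upper limits. Then $L(z^{k-1})\ge\gamma>L(z^k)$ infinitely often, so some accumulation point has $L(z)\ge\gamma\ge L(z')$. This forces $z=z'\in Z$ and $L(z)=\gamma$, a contradiction.

Hence $\{L(z^k)\}$ converges, and every accumulation point has $z=z'\in Z$. Thus $z^k-z^{k-1}\to0$ and $\{z^k\}$ has finitely many accumulation points, which implies convergence. □

The finite set $Z$ will be supplied by the following lemma.

**Lemma 2.3** *Let $V\subset\Re^n$ be a polytope with support function $\sigma$, and let $e\in\Re^n$ and $\alpha>0$. Let $Z(V,e,\alpha)$ be the set of all $w$ for which some $v\in V$ satisfies*

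$$\langle v,w-e\rangle=\sigma(w-e),\qquad v_i=\alpha w_i\quad\forall i\in\operatorname{supp}w.$$

*Then $Z(V,e,\alpha)$ is finite.*

**Proof.** Label each such pair $(w,v)$ by $\operatorname{supp}w$ and by the face of $V$ containing $v$ in its relative interior. The function $\langle\cdot,w-e\rangle$ is constant on this face. If $(w,v)$ and $(w',v')$ have the same label, then $\langle v-v',w-e\rangle=\langle v-v',w'-e\rangle=0$. Therefore $0=\langle v-v',w-w'\rangle=\alpha\|w-w'\|^2$. Since there are finitely many labels, the assertion follows. □

## 3 Algorithm

We state the method of [15] with its multipliers made explicit, and include the feasible method as a special case.

**Algorithm**

**Step 1.** Select $\varphi\in\Phi$, numbers $\lambda_k\in[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$, summable tolerances $\epsilon_k\ge0$, and numbers $t_k$ with $t_0=1$ and $0<t_k\le\rho t_{k-1}$ for some $\rho<1$. Select $x^0\in\Re^p$ and $y^0\in\Re^m_{++}$ such that $d:=y^0-(b-A^Tx^0)$ belongs to $\Re^m_{++}$ or is zero.

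**Step 2.** For $k=1,2,\dots$, find $x^k\in\Re^p$, $y^k\in\Re^m_{++}$ and $u^k\in\Re^m$ such that

$$-Au^k\in\partial_{\epsilon_k}f(x^k),\tag{5}$$

$$u_i^k=-\lambda_k^{-1}y_i^{k-1}\varphi'(y_i^k/y_i^{k-1}),\quad i=1,\dots,m,\tag{6}$$

$$y^k=b-A^Tx^k+t_kd.\tag{7}$$

The following assumptions are in force from now on, except in Example 4.1.

**(A1)** (P) has a finite optimal value $f_*$ and a nonempty solution set $X_*$, and $\operatorname{rank}A=p$.

**(A2)** $f=h+q$, where $q$ is a proper convex PLQ function and $h$ is a closed proper convex function that is finite near, and differentiable at, each point of $X_*$. If $q\not\equiv0$, then $\epsilon_k=0$ for all $k$.

For $d\in\Re^m_{++}$, Step 2 can be carried out by [15, Theorem 3.1]. For $d=0$, it can be carried out [1] under the condition

**(H)** $A^Tx<b$ for some $x\in\operatorname{dom}f$,

which we assume in that case. We put

$$\kappa_k:=\frac{t_{k-1}^2}{\lambda_kt_k}.$$

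Lemma 2.1 (i) gives

$$\lambda_ku_i^k\ge\theta(y_i^{k-1}-y_i^k),\qquad\lambda_ku_i^ky_i^k\le\theta(y_i^{k-1})^2.\tag{8}$$

For the kernel (4), equation (6) reads

$$\lambda_ku_i^k=\mu(y_i^{k-1})^2/y_i^k-\mu y_i^{k-1}+\nu(y_i^{k-1}-y_i^k).\tag{9}$$

For $x^*\in X_*$ and $y^*:=b-A^Tx^*$, the multiplier set of (P) is

$$U:=\{u\in\Re^m_+\mid\langle u,y^*\rangle=0,\ -Au-\nabla h(x^*)\in\partial q(x^*)\}.$$

It is a nonempty polyhedron by the facts on PLQ functions, and it does not depend on $x^*$ [11, Theorem 28.3].

The convergence theorem of [15] uses a summability hypothesis that may fail when $q$ is extended-valued. We therefore adapt its proof to our setting.

**Lemma 3.1** *The sequence $\{x^k\}$ converges to a point of $X_*$.*

**Proof.** Fix $x^*\in X_*$ and $u\in U$. Put $R_k:=\|y^k-y^*\|$ and $a_k:=t_k\|d\|$. From $-Au\in\partial f(x^*)$, (5), (7), (8) and Lemma 2.1 (ii), we obtain

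$$\begin{aligned}-t_k\langle u,d\rangle\le f(x^k)-f_*&\le\langle u^k,y^k-y^*-t_kd\rangle+\epsilon_k\\&\le\frac{\theta}{2\lambda_k}\big(R_{k-1}^2-R_k^2+2a_k(R_{k-1}+R_k)\big)+\epsilon_k.\end{aligned}\tag{10}$$

Since $2R\le1+R^2$, it follows that $(1-a_k)R_k^2\le(1+a_k)R_{k-1}^2+\beta_k$ with $\{a_k\}$ and $\{\beta_k\}$ summable. Hence $\{R_k\}$ converges [9, Chapter 2], and (10) yields $f(x^k)\to f_*$.

As $\operatorname{rank}A=p$, the sequence $\{x^k\}$ is bounded. Its accumulation points are feasible by (7) and optimal by lower semicontinuity. Taking one of them as $x^*$, we get $R_k\to0$, and so $x^k\to x^*$. □

Henceforth $(x^*,y^*)$ denotes the limit of $(x^k,y^k)$. By (6) and (8),

$$\liminf_{k\to\infty}u_i^k\ge0\ \text{ for all }i,\qquad u_i^k\to0\ \text{ if }y_i^*>0.\tag{11}$$

By (A2), we may write $-Au^k=e^k+g^k$ with $e^k\in\partial_{\epsilon_k}h(x^k)$ and $g^k\in\partial q(x^k)$. Since $h$ is bounded near $x^*$, the sequence $\{e^k\}$ is bounded. Its accumulation points lie in $\partial h(x^*)$, so $e^k\to\nabla h(x^*)$.

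The next inequality contains no error term. This matters because $x^k$ may converge much more slowly than $t_k$.

**Lemma 3.2** *Suppose that $u^k\to\bar u$ along a subsequence $K$. Then $\bar u\in U$ and, for all large $k\in K$,*

$$\langle\bar u-u,\,y^k-t_kd\rangle\ge0\qquad\forall u\in U.\tag{12}$$

**Proof.** After splitting $K$ into finitely many parts and discarding the finite ones, we may assume that all $(x^k,g^k)$, $k\in K$, lie in one polyhedron $\Gamma$ contained in the graph of $\partial q$. Their limit $(x^*,\bar g)$, where $\bar g:=-A\bar u-\nabla h(x^*)$, also lies in $\Gamma$. Together with (11), this gives $\bar u\in U$.

Let $u\in U$ and $g:=-Au-\nabla h(x^*)\in\partial q(x^*)$. For $k\in K$ and $\tau\in(0,1]$, the point $(x^*+\tau(x^k-x^*),\,\bar g+\tau(g^k-\bar g))$ lies in $\Gamma$. Monotonicity of $\partial q$ implies

$$\langle\bar g+\tau(g^k-\bar g)-g,\,x^k-x^*\rangle\ge0.$$

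Letting $\tau\to0$ and using (7), we get $\langle\bar u-u,\,y^k-t_kd-y^*\rangle\ge0$. Since $\langle\bar u-u,y^*\rangle=0$, this is (12). □

**Theorem 3.1** (i) *If (H) holds or $\{\kappa_k\}$ is bounded, then $\{u^k\}$ is bounded.*

(ii) *If $\varphi$ is given by (4) and no $x$ satisfies $A^Tx<b$, then $\|u^k\|\ge c\kappa_k-o(1)$ for some $c>0$.*

**Proof.** (i) Suppose that $\{u^k\}$ is unbounded. Choose a subsequence $K$ along which $\|u^k\|\to\infty$, $u^k/\|u^k\|\to v$, and $(x^k,g^k)$ stays in one polyhedron $\Gamma$ contained in the graph of $\partial q$. By (11), $v\ge0$ and $\langle v,y^*\rangle=0$.

The limit $(0,-Av)$ of $(x^k,g^k)/\|u^k\|$ is a recession direction of $\Gamma$. Thus $g^k-\tau Av\in\partial q(x^k)$ for all $\tau\ge0$ and $k\in K$. Letting $\tau\to\infty$ in the subgradient inequality, we see that each such $x^k$ maximizes $\langle v,b-A^Tx\rangle$ over $\operatorname{dom}q$. Passing to the limit along $K$ shows that the maximal value is $\langle v,y^*\rangle=0$. In particular, (H) fails.

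By (7), we also have $0<\langle v,y^j\rangle\le t_j\langle v,d\rangle$ for all $j\ge1$, with equality on the right for $j\in K$. Hence $y_i^j=O(t_j)$ for $i\in\operatorname{supp}v$. For these $i$ and large $k\in K$, we have $\|u^k\|v_i\le2u_i^k$. Therefore (8) gives

$$\|u^k\|\,t_k\langle v,d\rangle=\|u^k\|\langle v,y^k\rangle\le\frac{2\theta}{\lambda_k}\sum_{i\in\operatorname{supp}v}(y_i^{k-1})^2=O(t_{k-1}^2/\lambda_k).$$

So $\|u^k\|=O(\kappa_k)$ along $K$, and $\{\kappa_k\}$ is unbounded.

(ii) Since $C\ne\emptyset$, a theorem of the alternative gives $v\ge0$, $v\ne0$, with $Av=0$ and $\langle b,v\rangle=0$. Then $\langle v,y^k\rangle=t_k\langle v,d\rangle>0$ for all $k$. For each $k$, some $i\in\operatorname{supp}v$ therefore satisfies

$$y_i^{k-1}\ge t_{k-1}\langle v,d\rangle/\|v\|_1,\qquad y_i^k\le t_k\langle v,d\rangle/v_i.$$

The slacks indexed by $\operatorname{supp}v$ tend to zero, so the assertion follows from (9). □

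**Example 3.1** Minimize $f\equiv0$ subject to $x\le0$ and $-x\le0$, using the kernel (4), exact steps, $x^0=0$ and $y^0=d=(1,1)$. Then $U=\{(a,a)\mid a\ge0\}$, $x^k=0$ and $y^k=(t_k,t_k)$. By (9),

$$u_1^k=u_2^k=\mu\kappa_k+o(1).$$

## 4 Convergence of the Multipliers

We start with two key lemmas, in which $\{u^k\}$ is bounded. Let $\Omega\subset U$ be the set of its accumulation points, and define

$$B:=\{i\mid u_i^k\not\to0\},\qquad S:=\{i\mid\{u_i^k\}\text{ does not converge}\}\subset B.$$

By (11), $y_B^k\to0$. Averaging finitely many points of $\Omega$, we obtain $\tilde u\in U$ with $\tilde u_i>0$ for all $i\in B$. All points of $\Omega\cup\{\tilde u\}$ agree outside $S$ and vanish outside $B$.

**Lemma 4.1** *Let $\kappa_k\to0$, and let $J=S$ or $J=B$. Then one of the following holds.*

(a) *$\|y_J^k\|/t_k\to\infty$, and $\limsup_{k\to\infty}2^{-k}\log t_k<0$.*

(b) *$\|y_J^k\|=O(t_k)$, and $\langle d,\bar u\rangle\le\langle d,u\rangle$ for all $\bar u\in\Omega$ and $u\in U$ such that $u_i\ge\bar u_i$ for $i\notin J$.*

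**Proof.** Put $r_k:=\|y_J^k\|/t_k$, with $r_k=0$ if $J=\emptyset$. Let $u^k\to\bar u$ along $K$, and let $u\in U$ satisfy $u_i\ge\bar u_i$ for $i\notin J$. For large $k\in K$, (12) gives

$$t_k\langle d,\bar u-u\rangle\le\langle\bar u_J-u_J,y_J^k\rangle.$$

Moreover, $\bar u_i\le2u_i^k$ whenever $\bar u_i>0$. Using (8) and dividing by $t_k$, we get

$$\langle d,\bar u-u\rangle+\langle u_J,y_J^k\rangle/t_k\le2\theta\kappa_kr_{k-1}^2.\tag{13}$$

The choice $u=\tilde u$ yields

$$r_k\le M(1+\kappa_kr_{k-1}^2)\tag{14}$$

with a constant $M>0$ independent of $\bar u$ and $K$. Every subsequence of $\{u^k\}$ has a convergent subsequence, so (14) holds for all large $k$.

Suppose that $r_k\not\to\infty$. Then $\kappa_kr_{k-1}^2\le1$, and hence $r_k\le2M$, for infinitely many $k$. Once $4M^2\kappa_k\le1$, (14) shows that $r_{k-1}\le2M$ implies $r_k\le2M$. Thus $\{r_k\}$ is bounded, and passing to the limit in (13) proves (b).

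Suppose that $r_k\to\infty$. Then (14) gives $r_k\le2M\kappa_kr_{k-1}^2$ for large $k$. The numbers $s_k:=2M\|y_J^k\|/\lambda_{\min}$ tend to zero and eventually satisfy $t_k\le s_k\le s_{k-1}^2$. This proves (a). □

Suppose now that $S\ne\emptyset$, and consider the polytope

$$V:=\{u_S\mid u\in U\cap\operatorname{aff}\Omega,\ \|u\|_\infty\le\sup\nolimits_k\|u^k\|_\infty\}$$

with support function $\sigma$. It contains $\tilde u_S$ and $\bar u_S$ for every $\bar u\in\Omega$. Since the points of $\operatorname{aff}\Omega$ agree outside $S$, Lemma 3.2 has the following consequence: if $u^k\to\bar u$ along $K$, then

$$\langle\bar u_S,\,y_S^k-t_kd_S\rangle=\sigma(y_S^k-t_kd_S)\quad\text{for all large }k\in K.\tag{15}$$

**Lemma 4.2** *Let $\varphi$ be regular, $\{u^k\}$ bounded and $S\ne\emptyset$. Then neither of the following holds.*

(a) *$\|y_S^k\|/t_k\to\infty$.*

(b) *$\langle d,\cdot\rangle$ is constant on $\Omega$.*

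**Proof.** Assume (a) or (b). Put $s_k:=\sigma(y_S^k)$ and $z^k:=y_S^k/s_k$. We have $s_k\to0$ and

$$s_k\ge\langle\tilde u_S,y_S^k\rangle\ge\|y_S^k\|\min_{i\in S}\tilde u_i.$$

Hence $\{z^k\}$ is bounded, and $\sigma(z^k)=1$. We show that $\{z^k\}$ converges.

Let $(z^{k-1},z^k,u^k)\to(z,z',\bar u)$ along a subsequence $K$, and put $v:=\bar u_S$. In case (a), $t_k/s_k\to0$. In case (b), $\langle d_S,\cdot\rangle$ is constant on $V$, so the terms containing $d_S$ cancel in (15). In either case, dividing (15) by $s_k$ and passing to the limit gives

$$\langle v,z'\rangle=\sigma(z')=1=\sigma(z)\ge\langle v,z\rangle.\tag{16}$$

By (8), $s_k\langle u_S^k,z^k\rangle\le\theta\lambda_k^{-1}s_{k-1}^2\|z^{k-1}\|^2$. Thus $\tau_k:=s_k/s_{k-1}\to0$ along $K$. For large $k\in K$, we have $c_k:=-\lambda_k^{-1}s_{k-1}\varphi'(\tau_k)>0$, and (6) becomes

$$u_i^k=c_kz_i^{k-1}\pi_i^k,\qquad\pi_i^k:=\frac{\varphi'(\tau_kz_i^k/z_i^{k-1})}{\varphi'(\tau_k)},\qquad i\in S.\tag{17}$$

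Since $\varphi'$ is increasing and $\varphi'(\tau_k)<0$, we have $\pi_i^k\le1$ if $z_i^k\ge z_i^{k-1}$. Otherwise, Lemma 2.1 (iii) gives $1\le\pi_i^k\le(z_i^{k-1}/z_i^k)^N$. In both cases,

$$(c_kz_i^{k-1}-u_i^k)(z_i^k-z_i^{k-1})\ge0.$$

Summing over $i\in S$ yields

$$\langle z^{k-1},z^k-z^{k-1}\rangle\ge c_k^{-1}\langle u_S^k,z^k-z^{k-1}\rangle.\tag{18}$$

By (16), there is an $i$ with $v_iz_i'>0$. For this $i$, the numbers $\pi_i^k$ are bounded above along $K$, so (17) shows that $c_k^{-1}$ is bounded along $K$. The inner product on the right of (18) has a nonnegative limit by (16). It follows that $\langle z,z'-z\rangle\ge0$, that is,

$$\|z'\|^2\ge\|z\|^2+\|z'-z\|^2.$$

Suppose that $z'=z$. For $i\in\operatorname{supp}z$, Lemma 2.1 (iii) gives $\pi_i^k\to1$, and hence $c_k\to v_i/z_i$ along $K$. So $v_i/z_i$ has the same value for all $i\in\operatorname{supp}z$. Since $\langle v,z\rangle=1$, we obtain

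$$v_i=z_i/\|z\|^2\qquad\forall i\in\operatorname{supp}z.\tag{19}$$

By (16) and (19), $z/\|z\|^2\in Z(V,0,1)$. By Lemma 2.3, this leaves finitely many possibilities for $z$.

Lemma 2.2 with $L=\|\cdot\|^2$ now shows that $\{z^k\}$ converges to some $z$, and $z\ne0$ because $\sigma(z)=1$. But then (19) holds with $v=\bar u_S$ for every $\bar u\in\Omega$. Hence $\{u_i^k\}$ converges for each $i\in\operatorname{supp}z\subset S$, contrary to the definition of $S$. □

Our first main theorem identifies the multipliers that the method selects. For $d\in\Re^m_{++}$, let

$$U_d:=\operatorname{argmin}\{\langle d,u\rangle\mid u\in U\}.$$

This is the nonempty bounded face of $U$ consisting of the multipliers of least $d$-weighted $\ell_1$-norm.

**Theorem 4.1** (i) *Let $d\in\Re^m_{++}$, and let $\{t_k\}$ satisfy (2). Then $\operatorname{dist}(u^k,U_d)\to0$ for every $\varphi\in\Phi$.*

(ii) *Suppose that $\{t_k\}$ violates (2). Then, for every kernel (4) and every $\{\lambda_k\}$, there are a linear program in one variable satisfying (A1) and an initial point with $d\in\Re^m_{++}$ for which the exact method gives $\operatorname{dist}(u^k,U_d)\not\to0$.*

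**Proof.** (i) The sequence $\{u^k\}$ is bounded by Theorem 3.1. Apply Lemma 4.1 with $J=B$. Alternative (a) is excluded by (2). The points of $\Omega$ vanish outside $B$, so alternative (b) says that $\Omega\subset U_d$.

(ii) If $\kappa_k\not\to0$, use Example 3.1, where $U_d=\{0\}$.

Suppose that $\kappa_k\to0$. Then $t_k\ge t_{k-1}^2$ for large $k$, so $2^{-k}\log t_k$ is eventually nondecreasing. It is negative for $k\ge1$ and does not tend to zero. Hence there is an $\omega\in(0,1)$ such that $t_k\le\omega^{2^k}$ for all $k\ge1$.

Minimize $x$ subject to two copies of the constraint $-x\le0$, and let $d=(1,2)$. Then $y_i^k=x^k+t_kd_i$, $u_1^k+u_2^k=1$ and $U_d=\{(1,0)\}$. Put $\Lambda:=\lambda_{\max}/(2\mu)$ and $\psi(a):=a^2/(a+\Lambda)$, which is increasing for $a>0$.

For each $k$, some $i$ has $u_i^k\le1/2$. For this $i$ we have $y_i^k\ge\psi(y_i^{k-1})$. Indeed, this is clear if $y_i^k>y_i^{k-1}$, and it follows from (9) otherwise.

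Choose $M>0$ so large that $M^2/(M\omega+\Lambda)\ge M+2$, and start from $x^0=M\omega$. If $x^{k-1}\ge M\omega^{2^{k-1}}$, then

$$x^k\ge\psi(x^{k-1})-2t_k\ge\Big(\frac{M^2}{M\omega+\Lambda}-2\Big)\omega^{2^k}\ge M\omega^{2^k}.$$

Thus $x^k>0$ for all $k$, and so $y_1^k\le y_2^k\le2y_1^k$. Since $y^k\to0$, (9) gives $u_2^k\ge u_1^k/2-o(1)$. Therefore $u^k\not\to(1,0)$. □

Condition (2) holds whenever $t_k\ge ct_{k-1}^\gamma$ for some $c>0$ and $1\le\gamma<2$. Thus the infeasibility may be reduced with any order below two.

Our second main theorem concerns the whole sequence. It does not require $U_d$ to be a singleton.

**Theorem 4.2** *Let $\varphi$ be regular. Then $\{u^k\}$ converges to a point of $U$ in each of the following cases:*

(i) *$d=0$;*

(ii) *$\kappa_k\to0$;*

(iii) *$\varphi$ is given by (4) and $\kappa_k\to\kappa\in(0,\infty)$;*

(iv) *$\varphi$ is given by (4), $\kappa_k\to\infty$, and (H) holds.*

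*For the kernel (4) and given $\{t_k\}$ and $\{\lambda_k\}$, the multipliers converge for all problems satisfying (A1)–(A2) and all initial points if and only if $\{\kappa_k\}$ has a finite limit.*

**Proof.** In all four cases, $\{u^k\}$ is bounded by Theorem 3.1. We assume $S\ne\emptyset$ and derive a contradiction to Lemma 4.2.

In case (i), $\langle d,\cdot\rangle$ is constant. In case (ii), the two alternatives of Lemma 4.1 with $J=S$ imply (a) and (b) of Lemma 4.2, respectively.

In cases (iii) and (iv), put $w^k:=y_S^k/t_k$. By (9),

$$\mu\kappa_k(w_i^{k-1})^2=(u_i^k+o(1))\,w_i^k,\qquad i\in S.\tag{20}$$

Since $\inf_k\kappa_k>0$ and $\{u^k\}$ is bounded, there is a $\gamma>0$ with $w_i^k\ge\gamma(w_i^{k-1})^2$ for all $k$. If some $w_i^k$ exceeded $2/\gamma$, it would at least double in every later step, which Lemma 4.2 excludes. So $\{w^k\}$ is bounded.

We claim that $w^k\to0$. In case (iv), this is immediate from (20). In case (iii), put $\alpha:=\mu\kappa$ and

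$$L(w):=\tfrac\alpha2\|w\|^2-\sigma(w-d_S).$$

Let $(w,w',v)$ be an accumulation point of $\{(w^{k-1},w^k,u_S^k)\}$. By (15) and (20), we have $\langle v,w'-d_S\rangle=\sigma(w'-d_S)$ and $v_iw_i'=\alpha w_i^2$ for $i\in S$. Using $\sigma(w-d_S)\ge\langle v,w-d_S\rangle$, we get

$$L(w')-L(w)\ge\tfrac\alpha2\|w'-w\|^2+\sum_{i\in S}(\alpha w_i-v_i)(w_i'-w_i).$$

If $w_i'=0$, then $w_i=0$ and the $i$th summand vanishes. Otherwise it equals $\alpha w_i(w_i'-w_i)^2/w_i'\ge0$. Hence either $L(w')>L(w)$ or $w'=w\in Z(V,d_S,\alpha)$.

By Lemmas 2.2 and 2.3, $\{w^k\}$ converges to some $w$. If $w_i>0$, then (20) gives $u_i^k\to\alpha w_i$, which is impossible for $i\in S$. This proves the claim.

Dividing (15) by $t_k$ and passing to the limit, we now get $-\langle\bar u_S,d_S\rangle=\sigma(-d_S)$ for all $\bar u\in\Omega$. So $\langle d,\cdot\rangle$ is constant on $\Omega$, contrary to Lemma 4.2.

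The last assertion follows from (i)–(iii) and Example 3.1. □

We give two applications. For the first, note that $U_d$ depends only on the direction of $d$. Any positive direction can be realized from any $x^0$ by taking $y^0$ large enough.

**Corollary 4.1** *Let $\varphi\in\Phi$, and let (2) hold. There is a finite union of hyperplanes, depending only on (P), such that the following hold for all $d\in\Re^m_{++}$ outside it.*

(i) *$U_d$ consists of one vertex $\bar u$ of $U$, and $u^k\to\bar u$.*

(ii) *For large $k$, the set $I_k:=\{i\mid y_i^k\le\sqrt{\kappa_k}\,t_k\}$ contains $\operatorname{supp}\bar u$ and indexes linearly independent columns of $A$.*

*If $q\equiv0$, then every vertex of $U$ is the limit for all $d$ in some nonempty open set.*

**Proof.** Exclude those $d$ that are orthogonal to the difference of two distinct vertices of $U$, or to a nonzero vector of minimal support in $\ker A$. There are finitely many such vectors up to scaling. Then (i) follows from Theorem 4.1.

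For $i\in\operatorname{supp}\bar u=B$, Lemma 4.1 (b) and (8) give $y_i^k=O(\kappa_kt_k)$. Hence $i\in I_k$ for large $k$. If the columns indexed by $I_k$ were dependent infinitely often, one nonzero vector $v\in\ker A$ of minimal support would satisfy $\operatorname{supp}v\subset I_k$ infinitely often. Then $\langle v,b\rangle=\langle v,y^*\rangle=0$, so $t_k\langle v,d\rangle=\langle v,y^k\rangle=o(t_k)$ along these indices. This contradicts $\langle v,d\rangle\ne0$ and proves (ii).

If $q\equiv0$, the support of a vertex $\bar u$ of $U$ indexes independent columns of $A$. So $\bar u$ is the unique minimizer of $\sum_{i\notin\operatorname{supp}\bar u}u_i$ over $U$. Since $U$ has finitely many vertices, $U_d=\{\bar u\}$ for all positive $d$ close to the coefficient vector of this sum. □

If $f(x)=\langle c,x\rangle$, then $U$ is the solution set of the standard form program $\min\{\langle b,u\rangle\mid Au=-c,\ u\ge0\}$, and $\bar u$ is an optimal basic solution. For large $k$, it is obtained exactly by solving $Au=-c$ with $u_i=0$ for $i\notin I_k$.

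The second application concerns the exact multiplier method of [1] for $\min\{F(\xi)\mid G\xi\le r\}$. Starting from $y^0\in\Re^m_{++}$, it computes

$$\begin{aligned}\xi^k&\in\operatorname{argmin}_\xi\Big\{F(\xi)+\lambda_k^{-1}\sum_{i=1}^m(y_i^{k-1})^2\varphi^*\big(\lambda_k(G\xi-r)_i/y_i^{k-1}\big)\Big\},\\ y_i^k&=y_i^{k-1}(\varphi^*)'\big(\lambda_k(G\xi^k-r)_i/y_i^{k-1}\big),\end{aligned}$$

where $\varphi^*$ is the conjugate of $\varphi$ and $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$.

**Corollary 4.2** *Let $\varphi$ be regular and $F(\xi)=\frac12\langle\xi,Q\xi\rangle+\langle c,\xi\rangle$ with $Q$ symmetric positive semidefinite. If the quadratic program has a nonempty bounded solution set, then $\{\xi^k\}$ converges to a solution.*

**Proof.** Let $f(y):=F^*(-G^Ty)+\langle r,y\rangle$. This is a proper convex PLQ function, and it attains its minimum on $\Re^m_+$ by quadratic programming duality. The optimality condition for $\xi^k$ is

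$$Q\xi^k+c+G^Ty^k=0,$$

so $u^k:=r-G\xi^k\in\partial f(y^k)$. Since $(\varphi^*)'=(\varphi')^{-1}$, relations (5)–(7) hold with $A=-I$, $b=d=0$, $\epsilon_k=0$ and $x^k=y^k$.

By Lemma 3.1 and Theorem 4.2 (i), $y^k$ and $u^k$ converge to nonnegative, orthogonal limits. Hence $Q\xi^k$ and $G\xi^k$ converge. The assumption on the solution set implies $\ker Q\cap\ker G=\{0\}$. Therefore $\{\xi^k\}$ converges, and its limit satisfies the Karush–Kuhn–Tucker conditions. □

Finally, we show that (A2) cannot be replaced by Lipschitz continuity of $f$, although the latter suffices for convergence of $\{x^k\}$ [15].

**Example 4.1** Let $\varphi\in\Phi$ be arbitrary. Take $p=m=2$, $A=-I$, $b=(1,0)$, $\lambda_k=1$, $t_k=8^{-k}$, and $d=(1,1)$ or $d=0$. We prescribe the iterates first and construct $f$ afterwards.

Let $x_1^k:=2^{-k}$, and define $y_1^k$ and $u_1^k$ by (7) and (6). Then $u_1^k=\theta2^{-k}(1+o(1))$.

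Let $y_2^0:=1$, and define $y_2^k$ by (6) with $u_2^k:=2+(-1)^k$. The sequence $\{y_2^k\}$ decreases, and its limit is zero because $u_2^k\not\to0$. By (8), $y_2^k\le\theta(y_2^{k-1})^2$. Hence $x_2^k:=y_2^k-t_kd_2=O(8^{-k})$.

Choose $k_0\ge1$ such that $u_1^k-u_1^{k+1}\ge\theta2^{-k-2}$ and $2|x_2^k|\le\theta4^{-k-2}$ for $k\ge k_0$. For $j\ge k_0$, choose affine functions $\ell_j$ on $\Re$ with slopes $u_1^j$ such that

$$\ell_j(s)-\ell_{j+1}(s)=(u_1^j-u_1^{j+1})(s-3\cdot2^{-j-2}).$$

At $s=2^{-k}$, this difference is negative for $j<k$ and positive for $j\ge k$. Its modulus is at least $\theta4^{-k-2}$ for $j=k-1$ and $j=k$. Thus $\ell_k(x_1^k)-\ell_j(x_1^k)\ge2|x_2^k|$ for all distinct $j,k\ge k_0$. Consequently, the supremum in

$$f(x):=\sup_{j\ge k_0}\{\ell_j(x_1)+u_2^jx_2\}$$

is attained at $x=x^k$ by $j=k$, and so $u^k\in\partial f(x^k)$.

The function $f$ is convex and Lipschitzian. Since $(0,1)\in\partial f(0)$, the origin solves (P), and (A1) and (H) hold. Started from $(x^{k_0},y^{k_0})$ with initial infeasibility $t_{k_0}d$, the exact method generates the prescribed iterates. Its second multiplier alternates between $1$ and $3$.

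## 5 Conclusion

We have studied the multipliers of the infeasible interior proximal method under (A1) and (A2). The initial infeasibility, introduced in [15] in order to start the method, determines the selected face of the multiplier set, and (2) is exactly the condition under which it always does so. For regular kernels, the whole multiplier sequence converges when $t_{k-1}^2/t_k\to0$ and in the feasible method, however degenerate the problem is.

We do not know whether regularity of the kernel can be dropped from Theorem 4.2 (i) and (ii). It also remains to bound the number of steps before the identification in Corollary 4.1 takes place.
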